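# THE PRICE OF A SPIKE: NONCONCAVITY AND RELAXATION TIME OF RATE-OPTIMAL SPARSE POSTERIORS

Claude

*Autonomous unpublished manuscript*

The Spike-and-Slab LASSO (SS-LASSO) priors interpolate between the Laplace prior, whose posterior is easy to explore, and the point-mass mixture, whose posterior is rate-optimal. We ask whether this interpolation is efficient: how much tractability must *any* prior give up to reach a given accuracy? For $p$-sparse normal means in $\mathbb R^n$, we answer up to constants for two measures of tractability. Among priors with maximal nonconcavity at most $\kappa\ge1$, the least posterior risk is of order $p\log(n/p)+\sqrt{np}/\kappa$, and the SS-LASSO is polynomially more nonconcave than necessary. Among priors whose posteriors have Langevin relaxation time at most $T$, the least risk is of order $p\log(n/p)+(np^2/T)^{1/3}$. Minimax risk therefore forces a relaxation time of order $(n/p)/\log^3(n/p)$, which a recalibrated SS-LASSO attains. If only concentration in probability is required, the answer changes at $p\asymp\sqrt n/\log^2n$. Below this level the optimal relaxation time is of order $\sqrt n/\log n$. It is attained by a hierarchical prior, while product priors still need $(n/p)/\log^3(n/p)$.

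*Key words and phrases.* Nonconcave penalty, Poincaré inequality, posterior concentration, spike-and-slab.

## 1. Between two ideals

A sparsity prior is expected to give a posterior that is both accurate and manageable. We study the tension between these demands in the model

$$Y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}\mathcal N(0,1),\quad i=1,\dots,n,\tag{1.1}$$

where $\beta_0$ lies in the set $l_0[p]$ of vectors with at most $p$ nonzero entries. Write $\Pi_y$ for the posterior under a prior $\Pi$. As in [5, 7], accuracy is measured by the posterior risk

$$\mathcal R(\Pi)=\sup_{\beta_0\in l_0[p]}\mathsf E_{\beta_0}\int\|\beta-\beta_0\|^2\,d\Pi_Y(\beta),$$

or by the concentration property

$$\mathsf C(R,\alpha):\qquad \sup_{\beta_0\in l_0[p]}\mathsf E_{\beta_0}\Pi_Y\big(\|\beta-\beta_0\|^2>R\big)\le\alpha .$$

The second criterion is weaker, since $\mathcal R(\Pi)\le R$ implies $\mathsf C(R/\alpha,\alpha)$. When $p\to\infty$ and $p=o(n)$, the minimax risk is $(2+o(1))p\log(n/p)$ [9]. By Jensen's inequality, this bounds $\mathcal R(\Pi)$ from below.

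The SS-LASSO prior of Ročková [18] has independent coordinates with density

$$(1-\theta)\psi_{\lambda_0}+\theta\psi_{\lambda_1},\qquad \psi_\lambda(x)=\tfrac\lambda2e^{-\lambda|x|}.\tag{1.2}$$

It was proposed as a bridge from a computational ideal, the Laplace prior, to a theoretical ideal, the point-mass mixture. The optimality results in [18] need $\lambda_0-\lambda_1\to\infty$, and that paper observes that the penalty then becomes highly nonconcave and the posterior multimodal.

Negative results on posterior concentration are known for specific families. The Laplace prior fails [6], as do several global–local priors [4], and nearly sharp conditions are available for independent normal scale mixtures [19]. Computational work likewise starts from a given prior. There are efficient spike-and-slab samplers [12, 15], and examples in which a well-behaved posterior defeats a Markov chain [2, 20]. Poincaré constants have been bounded for two-component mixtures [8] and for certain tilted laws derived from a sparse product prior [13]. These results do not say whether a better designed prior could avoid the difficulty.

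This leaves two questions. How nonconcave must a rate-optimal prior be? And must its posterior have bottlenecks that slow down local exploration? Table 1 gives the answers. Every entry has matching upper and lower bounds. Except in the second row, the lower bounds assume no independence, symmetry or mixture structure.

**Table 1.** *Orders of magnitude, with $N=n/p$ and $L=\log N$.*

| Priors | Constraint | Least posterior risk | Cost of the minimax rate |
|---|---|---|---|
| All | nonconcavity $\le\kappa$ | $pL+\sqrt{np}/\kappa$ | $\kappa\asymp\sqrt N/L$ |
| I.i.d., symmetric, unimodal | nonconcavity $\le\kappa$ | $pL+\sqrt{np/\kappa}$ | $\kappa\asymp N/L^2$ |
| All | relaxation time $\le T$ | $pL+(np^2/T)^{1/3}$ | $T\asymp N/L^3$ |

Under the weaker criterion $\mathsf C(R,\alpha)$, the last cost becomes $\min\{N/L^3,\sqrt n/L\}$. So the two criteria can have polynomially different computational costs.

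Section 2 defines the two measures of tractability. Section 3 treats nonconcavity and Section 4 treats relaxation time. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2. Two measures of tractability

The first measure extends the maximal nonconcavity used in [14, 18] to nonseparable penalties.

**Definition 2.1.** For a prior with density $\pi$ on $\mathbb R^n$, the *nonconcavity* $\kappa(\Pi)$ is the least $\kappa\ge0$ for which $\pi(\beta)e^{-\kappa\|\beta\|^2/2}$ is log-concave.

The posterior is log-concave exactly when $\kappa(\Pi)\le1$, so our interest lies in large $\kappa$. For (1.2) with $\lambda_0\ge\lambda_1$ and $\theta\le1/2$, one has $\kappa(\Pi)=(\lambda_0-\lambda_1)^2/4$ [18].

**Definition 2.2.** The *relaxation time*, or Poincaré constant, $\tau(Q)$ of a probability measure $Q$ is the least $\tau\in[0,\infty]$ such that
$$\operatorname{Var}_Qf\le\tau\,Q\|\nabla f\|^2$$
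for all bounded $C^1$ functions $f$ with bounded gradient.

If $Q$ has a regular density $q$, then $1/\tau(Q)$ is the spectral gap of the Langevin diffusion $dX_t=\nabla\log q(X_t)\,dt+\sqrt2\,dB_t$. Every Laplace posterior has $\tau\le1$ by strong log-concavity [1].

Throughout, $N=n/p$, $L=\log N$ and $Qf=\int f\,dQ$. We assume that $N$ exceeds a sufficiently large constant. In Theorem 3.2 and the corollaries we also take $p$ large, so that $\mathcal R(\Pi)\ge pL$ for every prior. Constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

## 3. Nonconcavity: The view from the penalty

We first show that no prior, however dependent, can be both accurate and mildly nonconcave.

**Theorem 3.1.** *Let $\kappa\ge1$. If $\kappa(\Pi)\le\kappa$ and $\Pi$ satisfies $\mathsf C(R,1/100)$, then $R\gtrsim\sqrt{np}/\kappa$.*

*Proof.* Given in Appendix A.1.1. □

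To attain this bound, take $0\le H\le\lambda^2/(2\kappa)$ and let $d\in[\lambda/\kappa,2\lambda/\kappa]$ solve $\lambda d-\kappa d^2/2=H$. Give the coordinates independent densities proportional to

$$\pi(x)=\begin{cases}\exp(-\lambda|x|+\kappa x^2/2),&|x|\le d,\\ \exp(-H+d-|x|),&|x|>d.\end{cases}\tag{3.1}$$

This prior has nonconcavity $\kappa$. When $d=\lambda/\kappa$, its penalty is the minimax concave penalty of [21] with a linear tail attached. When $d>\lambda/\kappa$, a trough separates the spike from the slab, as with the nonlocal priors of [11]. The trough turns out to matter.

**Theorem 3.2.** (a) *For $1\le\kappa\le\sqrt N/L$, the prior (3.1) with $\lambda^2=\kappa\sqrt N$ and $H=3L$ has $\mathcal R(\Pi)\lesssim\sqrt{np}/\kappa$.*

(b) *For $1\le\kappa\le N/L^2$, consider i.i.d. priors with $\kappa(\Pi)\le\kappa$ whose marginal density is even and nonincreasing on $[0,\infty)$. Their least posterior risk is of order $\sqrt{np/\kappa}$.*

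*Proof.* Given in Appendix A.1.2. □

**Corollary 3.1.** *For all $\kappa\ge1$,*
$$\inf\{\mathcal R(\Pi):\kappa(\Pi)\le\kappa\}\asymp pL+\sqrt{np}/\kappa .$$

*Proof.* Combine Theorem 3.1, Theorem 3.2(a) and $\mathcal R(\Pi)\ge pL$. □

The SS-LASSO falls under Theorem 3.2(b). However it is tuned, reaching the minimax rate costs it at least the square of the necessary nonconcavity $\sqrt N/L$.

## 4. Relaxation time: The view from the posterior

Nonconcavity is a pointwise quantity. It does not tell us whether the posterior mass is split into poorly connected pieces. We now show that such a split is unavoidable.

### 4.1. A bottleneck in every accurate posterior

Suppose the risk is $R$. A typical null coordinate then has posterior second moment at most of order $R/n$. A typical signal of size $b$, a large multiple of $\sqrt{R/p}$, must be detected. But adding that signal multiplies the posterior by $e^{b\beta_i}$, which barely changes its shape on $|\beta_i|<1/b$. The spike therefore survives as a trap, with escape rate at most of order $b^4R/n$.

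**Theorem 4.1.** *For each $\delta\in(0,1)$ there is $c=c(\delta)>0$ such that the following holds whenever $p\le R\le c\sqrt{np}$ and $0<\alpha\le c$.*

(a) *Suppose that $\mathcal R(\Pi)\le R$, or that $\Pi$ is a product measure satisfying $\mathsf C(R,\alpha)$. Then, for some $\beta_0\in l_0[p]$,*
$$\mathsf P_{\beta_0}\big[\tau(\Pi_Y)\ge c\,np^2/R^3\big]\ge1-\delta .$$

(b) *For an arbitrary prior satisfying $\mathsf C(R,\alpha)$, the same holds with $np^2/R^3$ replaced by $\min\{np^2/R^3,\ p\sqrt n/(\alpha R)\}$.*

*Proof.* Given in Appendix A.2.1. □

A large Poincaré constant can come from a trap of negligible posterior mass. The next result shows that the bottleneck also affects quantities about which the posterior is uncertain. Put $h(x)=(1-x^2)_+^2$ and let
$$\gamma_i(\beta)=1-h(b\beta_i),$$
a smooth version of the generalized inclusion indicator in [18].

**Theorem 4.2.** *There are constants $K,C,c>0$ with the following property. Let $\mathcal R(\Pi)\le R$, $p\le R\le c\sqrt{np}$ and $b^2=KR/p$. For some $\beta_0\in l_0[p]$, the expected number of indices $i$ with*
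$$\operatorname{Var}_{\Pi_Y}\gamma_i\ge\frac1{20}\qquad\text{and}\qquad\Pi_Y\|\nabla\gamma_i\|^2\le\frac{CR^3}{np^2}$$
*is at least $cp^2/R$.*

*Proof.* Given in Appendix A.2.2. □

By the spectral theorem, the stationary Langevin autocorrelation of $f$ at lag $t$ is at least $1-t\,\Pi_Y\|\nabla f\|^2/\operatorname{Var}_{\Pi_Y}f$. At the minimax rate, an expected number of at least order $p/L$ uncertain inclusion indicators therefore stay nearly frozen for a time of order $N/L^3$.

### 4.2. Priors with the shortest relaxation time

The bound of Theorem 4.1(a) is attained by i.i.d. priors, uniformly in the data.

**Theorem 4.3.** (a) *The SS-LASSO prior with*
$$\lambda_0=N,\qquad\lambda_1=\sqrt L,\qquad\frac{\theta}{1-\theta}=\frac{2L^2}{N}\tag{4.1}$$
*has $\mathcal R(\Pi)\lesssim pL$ and $\sup_y\tau(\Pi_y)\lesssim N/L^3$.*

(b) *For $\sqrt L\le a\le N^{1/6}$, the i.i.d. prior with marginal density proportional to*
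$$\psi_N(x)+\min\Big\{\frac{a^5}{N}e^{-a|x|},\ e^{-2a|x|}\Big\}$$
*has $\mathcal R(\Pi)\lesssim pa^2$ and $\sup_y\tau(\Pi_y)\lesssim N/a^6$.*

*Proof.* Given in Appendix A.2.3. □

**Corollary 4.1.** *For all $T$ above a universal constant,*
$$\inf\Big\{\mathcal R(\Pi):\sup_y\tau(\Pi_y)\le T\Big\}\asymp pL+\Big(\frac{np^2}{T}\Big)^{1/3}.$$

*Proof.* For the upper bound, use Theorem 4.3(b) with $a^6=\max\{CN/T,L^3\}$. If $\mathcal R(\Pi)\le c\sqrt{np}$, the lower bound follows from Theorem 4.1(a) and $\mathcal R(\Pi)\ge pL$. Otherwise it follows from $\sqrt{np}\ge(np^2)^{1/3}$. □

In this second sense the SS-LASSO is efficient: no prior with minimax-order risk relaxes faster by more than a constant factor. The calibration (4.1) uses a steeper and more probable slab than the choice in [18], where $\lambda_1$ is fixed and $\theta=p/(n+p)$.

**Remark 4.1.** If $p$ is unknown, use (4.1) with $N=n$ and $L=\log n$. The same proof gives risk $O(p\log n)$ for every $p\ge1$ and relaxation time $O(n/\log^3n)$. By Theorem 4.1 with $p=1$, no prior with this risk guarantee has a relaxation time of smaller order.

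### 4.3. What a hyperprior can gain

The extra term in Theorem 4.1(b) is real. Concentration in probability allows a small posterior mass on a denser state, in which coordinates leave the spike more easily. A hyperprior can connect that state to the bulk.

Assume $p\le\sqrt n/\log^2n$ and set
$$a=8\sqrt{\log n},\qquad\eta=\frac a{\sqrt n},\qquad s_0=1+\log\frac{\sqrt n}{p\log^2n},\qquad d=\frac{2s_0}a .$$
For $0\le s\le s_0$, let $\pi_s$ be the density proportional to $\psi_n+g_s$, where
$$g_s(x)=\eta\,e^{-a|x|-sk(x)},\qquad k(x)=(1-|x|/d)_+ .$$
Thus $\pi_0$ is an SS-LASSO density, and increasing $s$ thins the slab near the origin only. Let $G$ put mass $1-2\omega$ at $s_0$, mass $\omega$ at $0$, and mass $\omega$ on $(0,s_0)$ with density proportional to $e^{-s/2}$. The prior is

$$\Pi=\int\pi_s^{\otimes n}\,dG(s).\tag{4.2}$$

**Theorem 4.4.** *For each $\delta\in(0,1)$ there are $\omega,C>0$, depending only on $\delta$, such that for large $n$ and $1\le p\le\sqrt n/\log^2n$, the prior (4.2) satisfies $\mathsf C(Cp\log n,\delta)$ and*
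$$\inf_{\beta_0\in l_0[p]}\mathsf P_{\beta_0}\big[\tau(\Pi_Y)\le C\sqrt n/\log n\big]\ge1-\delta .$$

*Proof.* Given in Appendix A.2.4. □

**Corollary 4.2.** *Fix $\delta\in(0,1/2)$, then a small enough $\alpha>0$, then a large enough $M$, and allow constants to depend on these. Put*
$$T^*=\min\{N/L^3,\ \sqrt n/L\}.$$
*Every prior satisfying $\mathsf C(MpL,\alpha)$ has $\tau(\Pi_Y)\gtrsim T^*$ with probability at least $1-\delta$ under some $\beta_0\in l_0[p]$. Some such prior has $\tau(\Pi_Y)\lesssim T^*$ with probability at least $1-\delta$ under every $\beta_0\in l_0[p]$. Within product priors, both statements hold with $N/L^3$ in place of $T^*$.*

*Proof.* The lower bounds are Theorem 4.1. For product priors the upper bound is Theorem 4.3(a). That theorem also covers $p>\sqrt n/\log^2n$, where $T^*\asymp N/L^3$. For smaller $p$ we have $T^*\asymp\sqrt n/\log n$, and Theorem 4.4 applies. □

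## 5. Discussion

The SS-LASSO bends its penalty more than necessary. However, once it is calibrated as in (4.1), its bottlenecks are no worse in order than those of any prior with minimax-order risk. For very sparse signals, a hyperprior improves on every product prior, provided that concentration in probability is all that is required.

Our lower bounds concern diffusive motion in the original coordinates. They do not restrict Gibbs updates, reparametrizations or exact sampling, which is easy for product priors in (1.1). They do limit any Langevin guarantee for sparse regression that includes orthogonal designs.

Three questions remain open. We have not determined sharp constants. The optimal priors in Sections 3 and 4 differ, and we have not found the least risk under both constraints together. Finally, we do not know whether the beta hyperprior of [18] enjoys any speed-up like that of Theorem 4.4.

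## APPENDIX

We use three standard facts.

**(F1)** If $\nu$ has a log-concave density, then $\nu((1-t)A+tB)\ge\nu(A)^{1-t}\nu(B)^t$ for convex sets $A,B$ and $0\le t\le1$ [17].

**(F2)** The Poincaré constant of a product measure is at most the largest constant of its factors. Multiplying a density by a function with values in $[1,2]$ and renormalizing at most doubles the constant [1].

**(F3)** If $Q$ has density proportional to $w>0$ on $\mathbb R$, then for any $m\in\mathbb R$ we have $\tau(Q)\le4\max\{\mathcal H_+,\mathcal H_-\}$ [16], where
$$\mathcal H_+=\sup_{x>m}\int_x^\infty w\int_m^x\frac1w,\qquad\mathcal H_-=\sup_{x<m}\int_{-\infty}^xw\int_x^m\frac1w .$$

For an i.i.d. prior with marginal density proportional to an even function $\pi$, write
$$Z(y)=\int\pi(x)e^{yx-x^2/2}dx,\qquad\mu_y(dx)=\pi(x)e^{yx-x^2/2}dx/Z(y).$$
By symmetry, $Z(y)\ge Z(0)$. All our risk bounds come from the following lemma, whose hypothesis adapts the approximate Lipschitz condition of [7, 18].

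**Lemma A.1.** *Let $A,B,D\ge0$ and let $\log w$ be $B$-Lipschitz. Suppose that $\pi\le e^Aw$ everywhere and $\pi(x)\ge w(x)$ for $|x|\ge D$. Then*
$$\mathcal R(\Pi)\le\frac n{Z(0)}\int x^2\pi+Cp\,(1+A+B^2+D^2).$$

*Proof.* For a null coordinate, $\mathsf Ee^{Yx-x^2/2}=1$, so $\mathsf E\mu_Y(x^2)\le\int x^2\pi/Z(0)$.

For the other coordinates it suffices to bound $\mu_y((x-y)^2)$ uniformly in $y$, and by symmetry we may take $y\ge0$. We have
$$\int\pi(x)e^{-(x-y)^2/4}dx\le8e^{A+B^2}w(y).$$
Restricting the integral to $[y+D,y+D+1]$ gives
$$\int\pi(x)e^{-(x-y)^2/2}dx\ge w(y)e^{-B(D+1)-(D+1)^2/2}.$$
The ratio of these integrals is $\mu_y(e^{(x-y)^2/4})$. Now apply Jensen's inequality. □

### A.1. Proofs for Section 3

#### A.1.1. Proof of Theorem 3.1

We write the posterior as a mixture of log-concave measures by adding a Gaussian variable. This Hubbard–Stratonovich device is used for sampling and functional inequalities in [3, 15]. Here it lets us couple the posteriors under many different signals.

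Let $r=\sqrt R$. Generate $Y$ under $\beta_0=0$ and then $\beta\sim\Pi_Y$. Averaging over sets $S$ of size $p$, we find one with $\mathsf E[\|\beta_S\|^2;\|\beta\|\le r]\le Rp/n$. Hence
$$\mathsf P(\|\beta_S\|>tr)\le0.02,\qquad t=\min\{1,10\sqrt{p/n}\}.\tag{A.1}$$
Let $V$ be a maximal set of vectors supported on $S$ with norms at most $64r$ and pairwise distances exceeding $4r$. Comparing volumes gives $|V|\ge16^p$.

For $v\in V\cup\{0\}$, put $y^v=v+\varepsilon$, draw $\beta^v\sim\Pi_{y^v}$, and set
$$z^v=y^v+\kappa\beta^v+\sqrt\kappa\,\xi .$$
Here $\xi$ is an independent standard normal vector, and $\varepsilon$ and $\xi$ are shared by all $v$. Given $(y^v,z^v)$, the law of $\beta^v$ is $\nu_{z^v}$, where
$$\nu_z(d\beta)\propto\pi(\beta)\exp\{z'\beta-(1+\kappa)\|\beta\|^2/2\}\,d\beta$$
is log-concave.

Let $\mathbb B_v$ be the closed ball of radius $r$ about $v$. Call $v$ *good* if $\beta^v\in\mathbb B_v$ and $\nu_{z^v}(\mathbb B_v)\ge1/2$. Each $v$ fails to be good with probability at most $0.03$. By (A.1) and Markov's inequality, with probability at least $0.87$ the following all hold:

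- $0$ is good;
- at least half of $V$ is good;
- the cylinder $A=\{\|\beta_S\|\le tr\}$ has $\nu_{z^0}(A)\ge1/2$.

Fix such an outcome and a good $v\in V$. The vector $\zeta=z^v-z^0=v+\kappa(\beta^v-\beta^0)$ has norm at most $130\kappa r$. Since $\nu_{z^0}(e^{\zeta'\beta})\ge\frac12e^{-r\|\zeta\|}$, on $\mathbb B_v$ we have
$$\frac{d\nu_{z^v}}{d\nu_{z^0}}\le2e^{66r\|\zeta\|}\le2e^q,\qquad q=8580\,\kappa R .$$
Thus $\nu_{z^0}(\mathbb B_v)\ge e^{-q}/4$.

By (F1), the set $(1-t)A+t\mathbb B_v$ has $\nu_{z^0}$-measure at least $e^{-tq}/4$. It lies in $\{\|\beta_S-tv_S\|\le2tr\}$, and these cylinders are disjoint for distinct $v\in V$. Therefore $16^pe^{-tq}/8\le1$, so $tq\ge p\log2$. Since $t\le10\sqrt{p/n}$, this gives $\kappa R\gtrsim\sqrt{np}$. □

#### A.1.2. Proof of Theorem 3.2

*Upper bounds.* Consider (3.1) with $\kappa\ge1$, $\lambda\ge2$ and $H\ge6\log\lambda$. Then $Z(0)\ge\int_{-d}^de^{-\lambda|x|}dx\ge1/\lambda$. Also $\pi(x)\le e^{-\lambda|x|/2}$ for $|x|\le\lambda/\kappa$, and $\pi(x)\le e^{-H}$ for $\lambda/\kappa\le|x|\le d$. As $d\le2\lambda$,
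$$\int x^2\pi\lesssim\lambda^{-3}+e^{-H}(1+d)^3\lesssim\lambda^{-3}.$$
Lemma A.1 with $w=e^{-H+d-|x|}$ and $(A,B,D)=(H,1,d)$ gives
$$\mathcal R(\Pi)\lesssim n/\lambda^2+p\,(H+\lambda^2/\kappa^2).$$
Part (a) follows by substitution. For (b), take $\lambda^2=6\sqrt{N\kappa}$ and $H=\lambda^2/(2\kappa)=3\sqrt{N/\kappa}$, which makes $\pi$ unimodal. In both cases $\lambda^2\le N$ and $3L\le H\le\lambda^2/(2\kappa)$, as required.

*Lower bound in (b).* Let $R=\mathcal R(\Pi)\ge pL$ be finite, put $b=4\sqrt{R/p}$, and normalize $\pi(0)=1$. A signal with $p$ entries equal to $b$ gives $\mathsf E\mu_{b+\varepsilon_1}(|x-b|>b/2)\le1/4$. So $\mu_y([b/2,3b/2])\ge1/2$ for some $y\in[0,2b]$.

Put $M=b^2-\log\pi(b/2)$, $x_0=b/(2\sqrt\kappa)$ and $\sigma=x_0/M$. Monotonicity gives $\pi(x_0)e^{-\kappa x_0^2/2}\ge e^{-M}$. By log-concavity, $\pi(x)e^{-\kappa x^2/2}\ge e^{-1}$ for $|x|\le\sigma$. Hence $Z(y)\ge Z(0)\ge2\sigma/e$, and
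$$\frac12\le\frac{e\,b\,\pi(b/2)e^{y^2/2}}{2\sigma}\le e\sqrt\kappa\,Me^{3b^2-M}.$$
It follows that $M\lesssim b^2+\log\kappa\lesssim b^2$.

The density of $\mu_0$ is at most $e/(2\sigma)$, so $\mu_0(x^2)\gtrsim\sigma^2\gtrsim1/(\kappa b^2)$. For every $y'$, both $x^2$ and $\cosh(y'x)$ are nondecreasing in $|x|$, so $\mu_{y'}(x^2)\ge\mu_0(x^2)$. Evaluating the risk at $\beta_0=0$ gives $R\gtrsim n/(\kappa b^2)\asymp np/(\kappa R)$. □

### A.2. Proofs for Section 4

In the next two proofs, $S$ is a uniformly random set of $p$ indices, $i$ is uniform in $S$, and $S^-=S\setminus\{i\}$. Given $S^-$, the index $i$ is uniform on a set of size at least $n/2$. We put $b^2=KR/p$ with $K\ge4$, and $I=(-1/b,1/b)$. Note that $b\ge2$ and $|h'(x)|\le4|x|\,\mathbb I(|x|<1)$.

#### A.2.1. Proof of Theorem 4.1

Let $Q$ and $Q'$ be the posteriors for the data $b1_{S^-}+\varepsilon$ and $b1_S+\varepsilon$. Then $dQ'\propto e^{b\beta_i}dQ$. Define
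$$\Delta=\|\beta-b1_{S^-}\|,\qquad f(\beta)=h(b\beta_i)\,h(\Delta/\rho),$$
where $\rho=\infty$ in part (a) and $\rho^2=4R+\sqrt n/b^2$ in part (b).

Both $f$ and $\nabla f$ vanish unless $\beta_i\in I$, and there $e^{-1}\le e^{b\beta_i}\le e$. If $Q'(\beta_i\in I)\le1/2$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_{Q'}f\ge Q'f^2/2$. In that case
$$\frac1{\tau(Q')}\le2e^2\,\frac{Q\|\nabla f\|^2}{Qf^2}.\tag{A.2}$$

In the following bounds, read $\alpha=0$ when the hypothesis is $\mathcal R(\Pi)\le R$. If $\beta_i\in I$ then $|\beta_i-b|\ge b/2$, so averaging over $i$ given $S$ yields
$$\mathsf EQ'(\beta_i\in I)\le\alpha+4/K.\tag{A.3}$$
Averaging over $i$ given $S^-$ yields
$$\mathsf EQ\big(|\beta_i|>1/(2b)\ \text{or}\ \Delta>\rho/2\big)\le\alpha+8b^2R/n\le\alpha+8Kc^2.\tag{A.4}$$
Outside the event in (A.4), $f\ge h(1/2)^2$.

For the numerator of (A.2), we have
$$\|\nabla f\|^2\le32\big[b^4\min(\beta_i^2,1)+\Delta^2/\rho^4\big]\mathbb I(\Delta<\rho).$$
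There are three cases.

*The risk is at most $R$.* Then $\mathsf EQ\beta_i^2\le2R/n$, so $\mathsf EQ\|\nabla f\|^2\lesssim b^4R/n$.

*The prior is a product.* The $Q$-law of $\beta_i$ is then the same as under the data $\varepsilon$. Under the joint law of $\varepsilon$ and $\beta\sim\Pi_\varepsilon$, the sum $W=\sum_j\min(\beta_j^2,1)$ has independent terms in $[0,1]$, and $\mathsf P(W\le R)\ge1/2$. Chebyshev's inequality gives $\mathsf EW\le R+\sqrt{2\mathsf EW}$, so $\mathsf EW\le4R$. Again $\mathsf EQ\|\nabla f\|^2\lesssim b^4R/n$.

*Part (b).* Here $\mathsf EQ[\Delta^2;\Delta<\rho]\le R+\alpha\rho^2$ and $\rho^{-4}\le b^4/n$. Averaging over $i$ given $S^-$,
$$\mathsf EQ\|\nabla f\|^2\lesssim\frac{b^4(R+\alpha\rho^2)}n\lesssim\frac{b^4R}n+\frac{\alpha b^2}{\sqrt n}.$$

Take $K=48/\delta$ and then $c$ small. By (A.3), (A.4) and Markov's inequality, with probability at least $1-\delta$ we have $Q'(\beta_i\in I)\le1/2$, $Qf^2\ge h(1/2)^4/2$ and $Q\|\nabla f\|^2\le(3/\delta)\mathsf EQ\|\nabla f\|^2$. Substituting $b^2=KR/p$ in (A.2) gives the stated bounds on $\tau(Q')$. Since $Q'$ depends only on $(S,\varepsilon)$, they hold with probability at least $1-\delta$ for some fixed $\beta_0=b1_S$. □

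#### A.2.2. Proof of Theorem 4.2

Take $K=12800$. Let $\beta_0$ have independent uniform entries in $[0,b]$ on $S$, and zeros elsewhere. Condition on everything except $s=\beta_{0i}$, and let $m_s$ be the posterior law of $\beta_i$. Then $m_s(dx)\propto e^{sx}m_0(dx)$. Averaging over $i$ in the two ways used above gives
$$\mathsf Em_0(x^2)\le\frac{2R}n,\qquad\mathsf E\,\frac1b\int_0^bm_s((x-s)^2)\,ds\le\frac Rp .$$
So with probability at least $1/2$, we have $m_0(x^2)\le8R/n$ and $m_{s^*}((x-s^*)^2)\le8R/p$ for some $s^*\in[b/2,b]$. We work on this event.

Let $J=[1/b,2b]$. For small $c$, Chebyshev's inequality gives $m_0(I)\ge0.99$ and $m_{s^*}(J)\ge0.99$. The family $m_s$ is stochastically increasing, so $m_s(I\cup J)\ge0.98$ for $0\le s\le s^*$.

On this range the odds $m_s(J)/m_s(I)$ rise from at most $1/99$ to at least $99$. Their logarithmic derivative is $m_s(x\mid J)-m_s(x\mid I)\in[0,3b]$. The odds therefore lie in $[1/2,2]$ on an interval of length at least $\log4/(3b)$, and there $0.32\le m_s(I)\le0.68$.

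For such $s$, we have $m_s(x^2\mid I)\le e^2m_0(x^2\mid I)\lesssim R/n$. This gives $\Pi_Y\|\nabla\gamma_i\|^2\lesssim b^4R/n\asymp R^3/(np^2)$. Since $\gamma_i\le2b^2\beta_i^2$, it also gives $m_s(\gamma_i\mid I)\le1/2$ for small $c$. As $\gamma_i=1$ outside $I$,
$$\operatorname{Var}_{\Pi_Y}\gamma_i\ge m_s(I)(1-m_s(I))/4\ge1/20 .$$

Thus $i$ has the required properties with probability at least $\log4/(6b^2)$. Multiply by $p$, and fix a value of $\beta_0$ that does at least as well as the average. □

#### A.2.3. Proof of Theorem 4.3

The main step is a Poincaré bound that is uniform in the observation. Hardy-type criteria were applied to two-component mixtures in [8].

**Lemma A.2.** *Let $g$ be even, with $\log g$ concave and $B$-Lipschitz, and with $g(0)=\eta=e^{-\Lambda}$ for some $\Lambda\ge1$. Put $v_y(x)=g(x)e^{yx-x^2/2}$. Define $y_*>0$ by $\max v_{y_*}=1$, and let $x_*$ be the maximizer. Suppose that $\lambda\ge1$ and $\lambda\ge2(B+\sqrt{2\Lambda})\log(\lambda/\eta)$. Then $x_*\le\sqrt{2\Lambda}$, and for $\pi=\psi_\lambda+g$,*
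$$\sup_y\tau(\mu_y)\lesssim1+\frac{x_*}{\eta\Lambda}.$$

*Proof.* The function $\log v_y$ is 1-strongly concave. This gives $x_*\le\sqrt{2\Lambda}$ and $\int v_{y_*}\le\sqrt{2\pi}$. If $m$ is the mode of $v_y$ and $x>m$, it also gives
$$\int_x^\infty v_y\int_m^x\frac1{v_y}\le\frac{v_y(x)}{x-m}\cdot\frac{x-m}{v_y(x)}=1,\tag{A.5}$$
and likewise to the left of $m$.

Let $\ell=1/(B+\sqrt{2\Lambda})$. From $g\ge\eta e^{-B|x|}$ we get $y_*\le1/\ell$. From $1\le\eta e^{y_*x_*}$ we then get $x_*\ge\Lambda\ell\ge\ell$. The condition on $\lambda$ implies $\psi_\lambda\le g$ outside $[-\ell,\ell]$. By (F2), it suffices to treat the density proportional to $u_y+v_y$, where
$$u_y(x)=\psi_\lambda(x)e^{yx-x^2/2}\,\mathbb I(|x|\le\ell).$$

We have $\int u_{y_*}\le e$. By concavity $v_{y_*}(x)\ge\eta e^{\Lambda x/x_*}$ on $[0,x_*]$, while $v_{y_*}\ge\eta e^{-3}$ on $[-\ell,0]$. Hence
$$\Gamma:=\int_{-\ell}^{x_*}\frac1{v_{y_*}}\lesssim\frac{x_*}{\eta\Lambda}.$$

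Suppose first that $|y|\le y_*$, and apply (F3) with $m=0$. The quantity $\mathcal H_+(y)$ is nondecreasing in $y$, and $\mathcal H_-(y)=\mathcal H_+(-y)$. At $y_*$ the total mass is less than $6$. Splitting the integral of the reciprocal at $x_*$ and using (A.5) gives $\mathcal H_+(y_*)\le6\Gamma+1$.

Now suppose that $y>y_*$; the case $y<-y_*$ is symmetric. Apply (F3) at the mode $m\ge x_*$ of $v_y$. By (A.5), $\mathcal H_+\le1$ and
$$\mathcal H_-\le1+\int_{-\ell}^\ell u_y(x)\int_x^m\frac{dz}{v_y(z)}\,dx .$$
On $[x_*,m]$ we have $v_y(z)\ge v_y(x_*)e^{(z-x_*)^2/2}$. So the inner integral is at most $\int_x^{x_*}1/v_y+2/v_y(x_*)$. Each ratio $u_y(x)/v_y(z)$ with $z\ge x$ is nonincreasing in $y$, so we may replace $y$ by $y_*$. This gives $\mathcal H_-\le1+e(\Gamma+2)$. □

Both priors in Theorem 4.3 have the form $\psi_N+g$, with $g(0)=\eta=a^5/N$ and $g\le\eta e^{-a|x|}$. In both, $\log g$ is concave and $2a$-Lipschitz. In part (a), $a=\sqrt L$.

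Since $Z(0)\ge1/2$, Lemma A.1 with $w=g$, $e^A=1+N/\eta$ and $D=0$ gives
$$\mathcal R(\Pi)\lesssim n/N^2+n\eta/a^3+p(L+a^2)\lesssim pa^2 .$$

Next, $L/6\le\Lambda\le L$, so Lemma A.2 applies. In part (a), $x_*/\Lambda\le\sqrt{2/\Lambda}\lesssim1/a$. In part (b), $x_*\le\Lambda/a$. Indeed, otherwise $g=e^{-2ax}$ near $x_*$, and then $v_{y_*}(x_*)=e^{x_*^2/2}>1$. In both cases, (F2) gives
$$\tau(\Pi_y)\lesssim1+1/(\eta a)\lesssim N/a^6.\qquad\square$$

#### A.2.4. Proof of Theorem 4.4

The idea of passing through a rapidly mixing component comes from simulated tempering; see [10]. Here the mixture is the posterior itself, so we must also control the weights that the data give to its components.

Let $S_0$ be the support of $\beta_0$, let $Q_s$ be the posterior under $\pi_s^{\otimes n}$, and let $G_y$ be the posterior of $s$. Then $\Pi_y=\int Q_s\,dG_y(s)$. Put
$$Z_s(y)=\int(\psi_n+g_s)e^{yx-x^2/2}dx\ge\tfrac12,\qquad W_s(y)=-\partial_sZ_s(y)=\int kg_s\,e^{yx-x^2/2}dx .$$
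On $(0,\infty)$ the slope of $-\log g_s$ lies in $[a/2,a]$, so
$$g_s(x)\le\eta e^{-s-a|x|/2}.\tag{A.6}$$
Lemma A.1 therefore gives
$$\mathcal R(\pi_{s_0}^{\otimes n})\lesssim n\eta e^{-s_0}/a^3+p\log n\lesssim p\log n.\tag{A.7}$$

*Step 1: the signals carry little information about $s$.* Let $t=\sqrt{2\log(1/\eta)}$. For large $n$ we have $d\le t\le a/8$, $t\asymp a$ and $td\le s_0$. For $|y|\le a+t$,
$$Z_0(y)-Z_{s_0}(y)\le\int_{-d}^dg_0e^{yx-x^2/2}dx\le\frac{2\eta e^{td}}t\lesssim\frac{e^{s_0}}{\sqrt n}=\frac e{p\log^2n}.$$

For $y>a+t$, compare the integral over $[-d,d]$ with $\int_d^\infty g_0e^{yx-x^2/2}dx\le Z_{s_0}(y)$. Their ratio decreases in $y$. At $y=a+t$ the second integral equals $\int_d^\infty e^{-(x-t)^2/2}dx\ge1$. By symmetry, $Z_0/Z_{s_0}-1\lesssim1/(p\log^2n)$ for all $y$. Thus, for large $n$,
$$\int_0^{s_0}\sum_{i\in S_0}\frac{W_s(y_i)}{Z_s(y_i)}\,ds=\sum_{i\in S_0}\log\frac{Z_0(y_i)}{Z_{s_0}(y_i)}\le1.\tag{A.8}$$

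*Step 2: the null coordinates carry bounded information.* With probability at least $1-2/n$, we have $|Y_i|\le a/4$ for all $i\notin S_0$. For $|y|\le a/4$, (A.6) gives
$$W_s(y)\le8e^{-s}/\sqrt n,\qquad Z_s(y)=1+O(n^{-1/2}).\tag{A.9}$$
The same bounds hold for $w_s=\int kg_s=\mathsf EW_s(\varepsilon_1)$ and $z_s=\int(\psi_n+g_s)$, respectively.

The marginal likelihood of $s$ is proportional to $M_s=\prod_i\{Z_s(Y_i)/z_s\}$, and
$$\partial_s\log M_s=\sum_i\Big[\frac{w_s}{z_s}-\frac{W_s(Y_i)}{Z_s(Y_i)}\Big].$$
By (A.8) and $p\le\sqrt n$, the terms with $i\in S_0$ have total absolute integral $O(1)$. By (A.9), the other terms sum to
$$\sum_{i\notin S_0}[w_s-W_s(Y_i)]+O(e^{-s}).$$
For $|x'|\le d$ we have $xx'\le a|x|/4$. Therefore
$$\mathsf EW_s(\varepsilon_1)^2=\iint(kg_s)(x)(kg_s)(x')e^{xx'}dx\,dx'\lesssim e^{-2s}/n,$$
and the centered sum has expected absolute value $O(e^{-s})$.

Integrate over $s$ and apply Markov's inequality. We obtain $K=K(\delta)\ge1$ and an event $\Omega$ of probability at least $1-\delta/2$ on which $\max_{i\notin S_0}|Y_i|\le a/4$ and $M_s/M_{s'}\le K$ for all $s,s'$. On $\Omega$,
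$$K^{-1}G\le G_Y\le KG.\tag{A.10}$$
Choose $\omega=\delta/(8K)$, so that $G_Y(s\ne s_0)\le\delta/4$ on $\Omega$. Together with (A.7) and Markov's inequality, this proves $\mathsf C(Cp\log n,\delta)$.

*Step 3: transferring the Poincaré inequality from $Q_0$.* Fix $y\in\Omega$ and a test function $f$. Put
$$T_n=\frac{\sqrt n}{\log n},\qquad F=f-Q_0f,\qquad U(s)=Q_sF^2,\qquad\mathcal E(s)=Q_s\|\nabla f\|^2 .$$
Lemma A.2 and (F2) give $U(0)\lesssim\mathcal E(0)/(\eta t)\lesssim T_n\mathcal E(0)$.

Let $q_s=kg_s/(\psi_n+g_s)\in[0,1]$ and $\bar q_i=Q_sq_s(\beta_i)=W_s(y_i)/Z_s(y_i)$. Differentiation gives
$$U'(s)=-\operatorname{Cov}_{Q_s}\Big(F^2,\sum_iq_s(\beta_i)\Big).$$
Each $i\in S_0$ contributes at most $\bar q_iU(s)$.

For the other coordinates, let $X=\sum_{i\notin S_0}q_s(\beta_i)$. It is independent of $\beta_{S_0}$ under $Q_s$, and by (A.9),
$$\operatorname{Var}X\le\bar X:=Q_sX\le16\sqrt n\,e^{-s}.$$
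Write $F=F_0+F_1$ with $F_0=Q_s(F\mid\beta_{S_0})$. Then $\operatorname{Cov}(F_0^2,X)=0$. The Cauchy–Schwarz inequality, the independence of $F_0$ and $X$, and $X\ge0$ give
$$-\operatorname{Cov}(F^2,X)\le2\sqrt{U\bar X\,Q_sF_1^2}+\bar X\,Q_sF_1^2\le e^{-s/2}U+2e^{s/2}\bar X\,Q_sF_1^2 .$$

For $i\notin S_0$, the log-density of $\beta_i$ under $Q_s$ decreases at rate at least $a/4$ on both sides of the origin. By (F3) with $m=0$, its Poincaré constant is at most $64/a^2=1/\log n$. Applying (F2) conditionally on $\beta_{S_0}$ gives $Q_sF_1^2\le\mathcal E(s)/\log n$. Altogether,
$$U'(s)\le\Big(e^{-s/2}+\sum_{i\in S_0}\bar q_i\Big)U(s)+32\,T_ne^{-s/2}\mathcal E(s).$$

By (A.8), the coefficient of $U$ has integral at most $3$. Grönwall's inequality and (A.10) now give
$$\sup_sU(s)\lesssim T_n\Big[\mathcal E(0)+\int_0^{s_0}e^{-s/2}\mathcal E(s)\,ds\Big]\lesssim\frac{KT_n}\omega\int\mathcal E\,dG_y=\frac{KT_n}\omega\,\Pi_y\|\nabla f\|^2 .$$
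Since $\operatorname{Var}_{\Pi_y}f\le\int U\,dG_y$, the theorem follows. □
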